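# On the undecidability of the quantum Shannon capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the users of a classical or classical-to-quantum channel share a maximally entangled state and encode by projective measurements. Their best zero-error rate over many uses is the logarithm of the quantum Shannon capacity $\Theta_q$ of the confusability graph. The one-shot version of this capacity is known to be undecidable, but regularisation could in principle remove the difficulty. We show that it does not. There is a fixed integer $t$ for which deciding whether $\Theta_q(G)>t$ is RE-complete. This remains true under the promise that the one-shot value is exactly $t$ and is attained without entanglement. The result concerns exact comparison in this model of assistance. It does not exclude approximation algorithms, and it does not cover arbitrary entangled states.

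## 1 Introduction

A zero-error code must keep its messages perfectly distinguishable at the output of a channel. When the inputs are classical, the only relevant feature of the channel is its *confusability graph* $G$. One use carries $\alpha(G)$ messages, where $\alpha$ is the independence number, and $N$ uses carry $\alpha(G^N)$ messages, where $G^N$ is the strong power [Sha56].

Entanglement can increase these numbers [CLMW10]. With projective measurements on a maximally entangled state (PME assistance), $\alpha$ is replaced by the quantum independence number $\alpha_q$ [MR16]. The capacity of a channel $\Phi$ with confusability graph $G$ is then

$$
C_{0,\mathrm{PME}}(\Phi)=\lim_{N\to\infty}\tfrac1N C^{(1)}_{0,\mathrm{PME}}(\Phi^{\otimes N})=\log\Theta_q(G),
\qquad \Theta_q(G)=\sup_N\alpha_q(G^N)^{1/N}.
$$

The parameter $\Theta_q$ is the *quantum Shannon capacity* [LZ21, GGL22].

Bhattacharyya, Mehta and Zhao [BMZ26] asked which capacities of quantum channels can be computed, and proved that the one-shot quantity $C^{(1)}_{0,\mathrm{PME}}$ cannot. Their theorem leads to the same question for the capacity itself.

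**Question 1.** *Is there an algorithm that decides whether $C_{0,\mathrm{PME}}(\Phi)$ exceeds a given rate?*

The one-shot reduction does not settle this. It excludes a code for a single use, whereas a capacity bound must exclude codes of every length. Regularisation can also make a graph parameter simpler: over disjunctive powers, the chromatic number regularises to the value of a linear program.

### 1.1 Main results

We answer Question 1 negatively, already for classical memoryless channels.

**Theorem 1.1** (Informal version of Corollary 5.2). *There is a fixed integer $t$ such that, given a classical or classical-to-quantum channel $\Phi$ with rational entries, it is RE-complete to decide whether $C_{0,\mathrm{PME}}(\Phi)>\log t$.*

This hardness is not inherited from the one-shot problem.

**Theorem 1.2** (Informal version of Theorem 5.1). *For every $N_0$, the problem remains RE-hard under the promise that optimal PME-assisted codes of each length $N\le N_0$ have exactly $t^N$ messages and need no entanglement.*

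In particular, it is undecidable whether $C_{0,\mathrm{PME}}(\Phi)$ equals its one-shot value.

### 1.2 Technical contributions and proof ideas

**The graph.** We use a strong product $G_0\boxtimes H_1\boxtimes H_2$. The graph $G_0$ encodes a linear system that has an operator solution exactly when a given machine runs forever. The graphs $H_1,H_2$ are fixed, and their vertices are idempotent matrices that need not be self-adjoint. An operator solution bounds all blocklengths at once, by a tracial form of Haemers' rank argument [Hae79, GGL22].

The work lies in the other direction. We must turn an arbitrarily long refutation of the system into a code, while $H_1$ and $H_2$ stay fixed.

**From refutations to networks.** We first convert the refutation into a linear identity that writes the unit as a sum of operators of very small total rank. We record its derivation as a *network*, which is a flow whose values are observables. Such a network contradicts subadditivity of rank.

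**From networks to codes.** A fixed graph $H_2$ turns this contradiction into a code, provided that the network has bounded size and bounded fourth moments. The network obtained from a refutation has neither property.

**Compression.** Entanglement allows us to compress any network to nine nodes, losing only a constant factor in rank. The resulting moments are controlled by a quantity that we call mass. The graph $H_1$ supplies an identity that scales observables down. Iterating it and compressing twice makes the moments independent of the refutation.

Several individual devices are borrowed. These are linearisation by branching programs [Val79], interpolation in tensor powers [Bin80], linear combinations through a control register [CW12], and the level-set argument from Sperner capacity (see [BLS14, Appendix A]). Obtaining large codes from products with graphs of low rank goes back to [Hae79, Alo98].

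### 1.3 Parallel developments in undecidability

Douglas and Mghirbi [DM26], using a theorem of Mančinska [Man26], removed the PME restriction from the one-shot result of [BMZ26]. Their argument does not address the asymptotic capacity. For vanishing error, Xiao [Xia26] proved that the quantum capacity is uncomputable, and Wydaeghe [Wyd27] proved the same for Gaussian networks. Those results concern different coding tasks. Kühne and Yashfe [KY22] used word problems to prove undecidability for rank conditions on subspace arrangements.

### 1.4 Discussion and outlook

**Exact comparison.** In the halting case we obtain no computable lower bound on $\Theta_q(G)-t$. Whether $\Theta_q$ can be approximated to prescribed accuracy is not settled here. The constant $t$ is very large, and we have not tried to reduce it.

**Other forms of assistance.** Our upper bound also holds for commuting-operator strategies, so the corresponding capacity $\Theta_{qc}$ is undecidable as well. Our codes use entanglement, and our upper bound uses projective measurements and a trace. We therefore make no claim about the unassisted capacity, or about assistance by arbitrary states and measurements.

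### 1.5 Outline

Section 2 collects the background. Section 3 constructs $G_0$ and $H_1$, and Section 4 proves the compression lemma. Section 5 constructs $H_2$ and proves the main theorem.

## 2 Preliminaries

**Notation.** Graphs are finite and simple unless stated otherwise. We write $g\simeq h$ if $g,h$ are equal or adjacent. In the strong product, $(g,g')\simeq(h,h')$ if and only if $g\simeq h$ and $g'\simeq h'$. We write $M_n=M_n(\mathbb C)$, and $\sigma_x,\sigma_z$ for the Pauli matrices. A *projection* is a self-adjoint idempotent, and a PVM is a family of projections summing to the identity. An *involution* is an element whose square is $1$.

### 2.1 Zero-error capacities

The number $\alpha_q(G)$ is the largest $K$ for which there are finite-dimensional PVMs $\{P^m_g\}_{g\in V(G)}$, $m\in[K]$, satisfying

$$
P^m_gP^{m'}_h=0\qquad\text{whenever }m\ne m'\text{ and }g\simeq h. \tag{1}
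$$

Allowing PVMs in any unital C\*-algebra with a tracial state defines $\alpha_{qc}$ and its regularisation $\Theta_{qc}$. Thus $\alpha\le\alpha_q\le\alpha_{qc}$.

Let $\Phi$ be a classical-to-quantum channel with outputs $\omega_g$. Its confusability graph has $g\simeq h$ when $\operatorname{Tr}(\omega_g\omega_h)>0$. Under PME assistance, the overlap of the receiver's states for messages $m,m'$ is proportional to

$$
\sum_{g,h}\operatorname{Tr}(\omega_g\omega_h)\operatorname{Tr}(P^m_gP^{m'}_h).
$$

All terms are nonnegative, so zero error is equivalent to (1). This is the calculation of [BMZ26, Theorem 4.1]. Applied to $\Phi^{\otimes N}$, it gives $C_{0,\mathrm{PME}}(\Phi)=\log\Theta_q(G)$. Every graph is the confusability graph of a classical channel with rational transition probabilities.

### 2.2 Linear systems

Write a binary linear system multiplicatively, as equations $\prod_{x\in e}x=(-1)^{b_e}$. Its *solution group* is generated by the variables and a central element $J$, all involutions. Variables in a common equation commute, and $\prod_{x\in e}x=J^{b_e}$. An *operator solution* in a unital complex algebra is a representation of this group with $J\mapsto-1$.

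**Theorem 2.1** (Slofstra [Slo20, Theorem 3.1 and proof of Corollary 3.3]). *From a Turing machine one can compute a binary linear system whose solution group has $J=1$ if and only if the machine halts.*

Here Slofstra's effective embedding theorem is combined with the RE-hardness of the word problem for finitely presented groups.

If $J=1$, only the zero algebra has an operator solution. If $J\ne1$, cutting the reduced group C\*-algebra by $(1-J)/2$ gives a self-adjoint operator solution in a C\*-algebra with a tracial state.

### 2.3 Projective packings

A *packing* of $G$ [MRV16] is a family of projections $x(g)\in M_n$ with $x(g)x(h)=0$ for adjacent $g,h$. Its *value* is $\frac1n\sum_g\operatorname{Tr}x(g)$. Let $\alpha_p(G)$ be the supremum of these values. A code (1) gives the packing $x(g)=\sum_mP^m_g$, of value $K$.

An *$s$-representation* of $G$ is a family of idempotents $P_g$ in a unital C\*-algebra with a tracial state. Each must have trace at least $1/s$, and $P_gP_h=0$ whenever $g\not\simeq h$. Tensor products of representations represent strong products, and their parameters multiply.

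**Lemma 2.2.** *If $G$ has an $s$-representation, then $\alpha_{qc}(G^N)\le s^N$ for every $N$.*

*Proof.* It suffices to treat $N=1$. Given a code with $K$ messages, the element $\sum_{g,m}P_g\otimes P^m_g$ is an idempotent of trace at least $K/s$. An idempotent in a C\*-algebra is similar to a projection, so its trace is at most one. ∎

An *idempotent graph of dimension $d$* has rank-one idempotents in $M_d(\mathbb Q)$ as its vertices. Distinct vertices $P,Q$ are non-adjacent exactly when $PQ=QP=0$. Such a graph has a $d$-representation.

The next lemma lets us construct packings in place of codes. It uses a quantum colouring of the real sphere; for such colourings see [CMN+07, Lal26].

**Lemma 2.3.** *For every graph $G$, we have $\alpha_p(G)\le\Theta_q(G)$.*

*Proof.* Take a packing of value $a\ge2$ and put $K=\lfloor a/2\rfloor$. Pass to real matrices, pad the dimension to a power of two $n$, and choose an orthonormal basis for each range. This gives at least $Kn$ pairs $(g,\psi)$, with $\psi\in\mathbb R^n$ a unit vector. Distinct pairs with $g\simeq g'$ have $\psi\perp\psi'$. Index $Kn$ of the pairs by $(m,c)\in[K]\times B$, where $B=\mathbb F_2^{\log_2 n}$.

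Let anticommuting self-adjoint involutions $\gamma_i$, $i\in B$, act on their Clifford algebra by left multiplication. Give the basis monomial $\gamma_S$ degree $\sum_{i\in S}i$, and let $F_c$ project onto degree $c$. Then $F_c\gamma_i\gamma_jF_c=\delta_{ij}F_c$. The operator $\gamma(\psi)=\sum_i\psi_i\gamma_i$ is a self-adjoint involution. Hence

$$
E_{\psi,c}=\gamma(\psi)F_c\gamma(\psi),\qquad c\in B,
$$

is a PVM, and $E_{\psi,c}E_{\psi',c}=0$ when $\psi\perp\psi'$.

To send $(m_1,\dots,m_k)$, start with $c_0=0$. At step $i$, take the pair $(g,\psi)$ indexed by $(m_i,c_{i-1})$. Send $g$, and measure $E_{\psi,\cdot}$ on a fresh register to obtain $c_i$. Finally send $c_k$ with a fixed unassisted code, which exists because $G$ is not complete.

For each message, this procedure is a PVM. Suppose that two runs have confusable words and non-orthogonal projections. Their values of $c_k$ agree, so their pairs at step $k$ agree, and hence so do $m_k$ and $c_{k-1}$. By backward induction their messages agree.

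Letting $k\to\infty$ gives $\Theta_q(G)\ge\lfloor a/2\rfloor$. Apply this bound to tensor powers of any packing of value greater than one, and take roots. ∎

## 3 Inconsistent linear systems give identities of low rank

Equip a graph $\Gamma$ with a positive integer $t_\Gamma$, its *order*. A *frame* is an independent set of size $t_\Gamma$. We call $\Gamma$ *framed* if every vertex lies in a frame. Orders multiply under strong products. Define

$$
\mathcal L(\Gamma)=\mathbb C^{V(\Gamma)}\big/\operatorname{span}\{1_F-1_{F'}:F,F'\text{ frames}\}.
$$

Write $p_g$ for the class of a vertex and $\mathbf1$ for the class of a frame. The functional $p_g\mapsto1/t_\Gamma$ shows that $\mathbf 1\neq0$.

For framed graphs, $p_g\otimes p_h\mapsto p_{(g,h)}$ defines a map $\mathcal L(\Gamma)\otimes\mathcal L(\Gamma')\to\mathcal L(\Gamma\boxtimes\Gamma')$. Indeed, replacing one slice of a product frame by another frame gives a frame.

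The *frame algebra* of $\Gamma$ is the universal unital complex algebra generated by elements $p_g$ such that every frame consists of pairwise orthogonal idempotents summing to $1$.

**Proposition 3.1.** *From a Turing machine and an integer $L\ge2$, one can compute a framed graph $G_0$ of order $4$ with the following properties.*

1. *It has a $4/(1-1/L)$-representation.*
2. *If the machine does not halt, it has a $4$-representation.*
3. *If the machine halts, its frame algebra is zero.*

*Proof.* Start with the system of Theorem 2.1. For each equation $e$ and each subset $T\subseteq e$, introduce an involution $x_{e,T}$, with $x_{e,\{x\}}=x$. Impose

$$
x_{e,T}\,x_{e,T'}\,x_{e,T\triangle T'}=1,\qquad x_{e,e}\,x_{e,\emptyset}\,x_{e,\emptyset}=(-1)^{b_e}.
$$

Three involutions with product $\pm1$ commute. We have therefore obtained an equivalent system of relations $xyz=\pm1$, possibly with repeated variables.

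We now build a system whose variables have colours $1,2,3$. It contains variables $s_i$ of colour $i$, with $s_1s_2s_3=1$. Each old variable becomes a *hub* of colour $3$. For each of its occurrences in position $i$ of a relation, attach a new path of length $3L+i$ to the hub. Colour the path cyclically, so that its far end has colour $i$.

For each path edge $yy'$ impose $yy's_k=1$, where $k$ is the remaining colour. Impose each old relation on the three corresponding path ends. Every equation now has one variable of each colour.

The vertices of $G_0$ are the pairs consisting of an equation and one of its four satisfying assignments. Two vertices are non-adjacent exactly when they disagree on a shared variable. Each equation gives a frame.

For (1), assign $1$ to the hubs and to the $s_i$, and choose values at the path ends that satisfy the old relations. On each path, switch from the hub value to the end value at a uniformly random edge. Each equation fails with probability at most $1/L$. Now multiply all variables of colour $i$ by $\epsilon_i$, where $(\epsilon_1,\epsilon_2,\epsilon_3)$ is an independent uniform sign triple of product $1$. Each satisfying assignment of each equation occurs with probability at least $(1-1/L)/4$. The indicators of these assignments form the required representation.

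For (2), take a self-adjoint tracial operator solution of the old system. Copy it along the paths, put $s_i=1$, and multiply by the same random signs. All variables then have trace zero. For a satisfying assignment $g$ of an equation in $x,y,z$, the joint spectral projection is $\frac14(1+g_xx+g_yy+g_zz)$. These projections form a $4$-representation.

For (3), work in the frame algebra. If $x$ occurs in equations $e,e'$, then the assignments of $e$ with $x=1$, together with those of $e'$ with $x=-1$, form a frame. Hence the involution $\sum_{g\text{ on }e}g_xp_g$ does not depend on $e$. These involutions solve the coloured system.

An interior variable of a path commutes with two different $s_k$, and thus with all three. The path equations give the same conclusion for hubs and ends. Multiplying each variable of colour $i$ by $s_i$ makes its value constant along each path. This produces an operator solution of the original system, so the algebra is zero. ∎

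**Proposition 3.2.** *Let $G_0$ be a framed graph of order $4$ whose frame algebra is zero. For every $\eta>0$ there are integers $N,n$ and Hermitian matrices $C(g)\in M_n$, $g\in V(G_0^N)$, such that*

$$
\mathbf1\otimes I=\sum_gp_g\otimes C(g)\ \text{ in }\mathcal L(G_0^N)\otimes M_n,
\qquad \sum_g\operatorname{rank}C(g)\le\eta\,4^Nn.
$$

*Proof.* Choose a basis $\mathbf1,z_1,\dots,z_r$ of $\mathcal L(G_0)$. Identify this space with the polynomials of degree at most one in the free algebra $\mathbb C\langle z_1,\dots,z_r\rangle$. By hypothesis, $1$ is a finite sum, in this free algebra, of terms

$$
c\,p_{g_1}\cdots p_{g_k}\,(p_gp_h-\delta_{gh}p_g)\,p_{h_1}\cdots p_{h_l},
$$

where $g,h$ lie in a common frame.

Represent each term by a labelled path

$$
i_0\xrightarrow{p_{g_1}}\cdots\xrightarrow{p_{g_k}}i_k
\xrightarrow{p_g}o\xrightarrow{cp_h}j_1
\xrightarrow{p_{h_1}}\cdots\xrightarrow{p_{h_l}}j_{l+1},
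$$

with an extra edge $i_k\to j_1$ labelled $-c\delta_{gh}p_g$. The terms share the source $i_0$ and the sink $j_{l+1}$, and are otherwise disjoint. Let $m-1$ be the total number of inner nodes.

Form an $m\times m$ matrix $T$. Its rows are indexed by the source and the inner nodes, and its columns by the inner nodes and the sink. Put $1$ at $(i,i)$ for every inner node $i$, and subtract each edge label from the corresponding entry. The inner block is unitriangular. Its Schur complement is minus the sum of all path products, namely $-1$. Thus $T$ is invertible over the free algebra.

The matrix $T$ is a sum of one contribution for each inner node:

$$
(e_{i_a}-p_{g_a}e_{i_{a-1}})e_{i_a}^{\mathsf T},\qquad
e_{j_a}(e_{j_a}-p_{h_a}e_{j_{a+1}})^{\mathsf T},\qquad
\sum_{f\in F}p_f(e_o-\delta_{fg}e_{i_k})(e_o-c\delta_{fh}e_{j_1})^{\mathsf T}.
$$

Here $F$ is a frame containing $g,h$. Since frames sum to $1$, the first two types also have the form $\sum_{f\in F'}p_fu_fv_f^{\mathsf T}$, for a frame $F'$ and constant vectors $u_f,v_f$. Consequently

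$$
T=\sum_gp_gT_g,\qquad \sum_g\operatorname{rank}T_g\le4(m-1). \tag{2}
$$

Multiplication by invertible constant matrices preserves (2). The constant term of $T$ is invertible, so we may assume $T=I-\sum_iz_iB_i$. Its formal power series inverse is a polynomial, so all sufficiently long products of the $B_i$ vanish. After a change of basis, every $B_i$ is strictly upper triangular.

Let $\omega$ be a primitive $Nm$-th root of unity, and put $\Delta=\operatorname{diag}(\omega,\dots,\omega^m)^{\otimes N}$. Regard $T^{\otimes N}$ as a matrix over $\mathcal L(G_0)^{\otimes N}$. Every nonzero off-diagonal entry $(\mathbf i,\mathbf j)$ satisfies $0<\sum_a(j_a-i_a)<Nm$. Hence

$$
\frac1{Nm}\sum_{s=1}^{Nm}\Delta^sT^{\otimes N}\Delta^{-s}=\mathbf1\otimes I.
$$

Expand the left side using (2), and take Hermitian parts. The latter step is valid because the frame relations are real. With $n=m^N$, the total rank is at most $2Nm(1-1/m)^N4^Nn$. It remains to take $N$ large. ∎

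The next identity writes a $\pm1$-valued function on a frame using only eight small coefficients.

**Lemma 3.3.** *There are a framed idempotent graph $H_1$ of dimension and order $4$, a frame $F_0$, and signs $D(g)$, $g\in F_0$, such that*

$$
\sum_{g\in F_0}D(g)p_g=\sum_gC(g)p_g\quad\text{in }\mathcal L(H_1),
$$

*where $C$ has eight nonzero values, each equal to $\pm2^{-12}$.*

*Proof.* We work with finitely supported functions on the infinite graph of all rank-one idempotents in $M_4(\mathbb Q)$. Write $[P]$ for the class of $P$. The final identity uses finitely many frames, and we take their union as $H_1$.

Fix a column $v$ and a row $u$ with $uv=1$. For rows $r$ with $rv=0$, put $f(r)=[v(u+r)]-[vu]$. If $r,r'$ are linearly independent, extend them to a basis $u,r,r',r''$ with dual basis $v,w,w',w''$. For $a,b\in\{0,1\}$, the set

$$
\{v(u+ar+br'),\ (w-av)r,\ (w'-bv)r',\ w''r''\}
$$

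is a frame. The alternating sum of these four frames gives $f(r+r')=f(r)+f(r')$. For dependent $r,r'$, the same equality follows by expanding $f(r+r'+s)$ in two ways, with $s$ outside their span and $sv=0$.

Thus $f$ is $\mathbb Q$-linear, so $[vu]$ is affine in $u$ for fixed $v$. By symmetry it is affine in $v$ for fixed $u$.

Let $P_\pm=\frac12(e_1\pm e_2)(e_1\pm e_2)^{\mathsf T}$, and let $E_{ij}$ denote the matrix units. Affinity in the row gives

$$
[P_\pm]=\tfrac12[E_{11}\pm E_{21}]+\tfrac12[E_{22}\pm E_{12}].
$$

Affinity in the column then gives

$$
[P_+]-[P_-]=2^{-12}\sum_{\epsilon=\pm1}\epsilon\Big([E_{11}+2^{11}\epsilon E_{21}]+[E_{22}+2^{11}\epsilon E_{12}]\Big).
$$

Add the same identity for coordinates $3,4$. ∎

## 4 Networks of observables can be compressed to nine nodes

Throughout this section, $\Gamma$ ranges over strong products of copies of $G_0$ and $H_1$. We assume

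$$
\alpha_p(\Gamma)\le t_\Gamma\qquad\text{for every such }\Gamma. \tag{3}
$$

For each $n$, consider the algebra of functions $V(\Gamma)\to M_n$, with pointwise operations and trace

$$
\tau(f)=\frac1{t_\Gamma n}\sum_g\operatorname{Tr}f(g).
$$

We identify a matrix with the corresponding constant function. Tensor products of functions are functions on the strong product. Tensoring with a matrix just enlarges $n$.

An *event* is a packing $x$, and its *weight* is $\tau(x)\le1$. Two events are *exclusive*, written $x\perp y$, if $x(g)y(h)=0$ for all $g\simeq h$. A sum of pairwise exclusive events is an event. Subprojections of an event are events, and orthogonal subprojections of one event are exclusive.

A *context* is an event $\Pi$ of weight one. An *observable on $\Pi$* is a self-adjoint function $Y=\Pi Y\Pi$. Functional calculus is taken with unit $\Pi$, and $[Y=y]$ denotes a spectral projection. Put

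$$
\operatorname{rk}Y=\tau[Y\ne0],\qquad \|Y\|=\tau(Y^4)^{1/4}.
$$

Both quantities are subadditive on a fixed context and multiplicative under tensor products. The operator norm is written $\|\cdot\|_\infty$.

**Definition 4.1.** Observables $Y$ on $\Pi$ and $Y'$ on $\Pi'$ *agree*, written $Y\sim Y'$, if

$$
Y(g)\Pi'(h)=\Pi(g)Y'(h)\qquad\text{for all }g\simeq h.
$$

Agreement is reflexive and symmetric; we never use transitivity. It is preserved by tensor products, and by real linear combinations on a fixed pair of contexts. It says that $\Pi(g)\Pi'(h)$ intertwines $Y(g)$ and $Y'(h)$, so it is also preserved by functional calculus.

If $x\sim x'$ are projections, then $x\perp\Pi'-x'$ and $x'\perp\Pi-x$. By (3),

$$
\tau(x)=\tau(x'),\qquad x+(\Pi'-x')\text{ is a context}. \tag{4}
$$

In particular, agreeing observables have the same distribution and the same norm.

**Definition 4.2.** A *network* has a finite set of nodes with a root $0$, and a context $\Pi_a$ at each node. For $a\ne b$ it has an observable $Y_{ab}$ on $\Pi_a$, with $Y_{ab}\sim-Y_{ba}$. We say that $a$ *sends* $Y_{ab}$ to $b$. The *divergence* at $a$ is $\partial_a=\sum_bY_{ab}$, and the *output* is $D=\partial_0$. The *mass*, *residue* and *leak* are, respectively,

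$$
\mu=\sum_{a\ne b}\|Y_{ab}\|^{1/3},\qquad
\nu=\sum_{a\ne0}\|\partial_a\|^{1/3},\qquad
\lambda=\sum_{a\ne0}\operatorname{rk}\partial_a.
$$

It is useful to view a network as an array. Put $R_{ab}=Y_{ab}/2$ and $S_{ab}=-Y_{ba}/2$ for $a\ne b$, and $R_{aa}=S_{aa}=\partial_a/2$. Then $R_{ab}$ is an observable on $\Pi_a$, $S_{ab}$ is one on $\Pi_b$, and

$$
R_{ab}\sim S_{ab},\qquad\sum_bR_{ab}=\partial_a,\qquad\sum_aS_{ab}=0. \tag{5}
$$

**Lemma 4.3.** *Let $D,C:V(\Gamma)\to M_n$ be Hermitian functions with the same class in $\mathcal L(\Gamma)\otimes M_n$. Suppose that $D$ is supported on a frame $F_0$. Then there is a network with root context $1_{F_0}\otimes I$ and output $D$, whose other nonzero divergences are the nonzero functions $-1_{\{g\}}\otimes C(g)$.*

*Proof.* Write $D-C=\sum_F1_F\otimes B_F$, with each $B_F$ Hermitian and $\sum_FB_F=0$. Besides the root, take a node for every frame and a node for every vertex. A frame node $F$ has context $1_F\otimes I$. A vertex node uses any frame containing that vertex.

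The root sends $1_{\{g\}}\otimes D(g)$ to each $g\in F_0$. Each vertex $g$ sends $1_{\{g\}}\otimes B_F$ to each $F\ni g$. In both cases the reverse observable is the negative of the same function. These agree because a frame containing $g$ has no other vertex confusable with $g$.

Finally, $F$ sends $1_F\otimes B_F$ to the root, with reverse observable $-1_{F_0}\otimes B_F$. Summing at each node gives the stated divergences. ∎

**Lemma 4.4** (Composition). *Given networks $\mathcal N,\mathcal N'$ with $\|D'\|=1$, there is a network $\mathcal N\circ\mathcal N'$ with output $D\otimes D'$, mass $\mu+\nu\mu'$, residue $\nu\nu'$ and leak $\lambda\lambda'$.*

*Proof.* Use the root $(0,0)$ and all nodes $(a,b)$ with $a\ne0$, with contexts $\Pi_a\otimes\Pi'_b$. Let $(a,0)$ send $Y_{aa'}\otimes D'$ to $(a',0)$. For $a\ne0$, let $(a,b)$ send $-\partial_a\otimes Y'_{bb'}$ to $(a,b')$. For $a\ne0$, the divergence at $(a,0)$ cancels, and the divergence at $(a,b)$ with $b\ne0$ is $-\partial_a\otimes\partial'_b$. ∎

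The following lemma is the main technical step. Its bounds do not involve the number of nodes.

**Lemma 4.5** (Compression). *Given a network with output $D\ne0$ and parameters $\mu,\nu,\lambda$, there is a network on nine nodes with the following properties.*

1. *Every edge observable has norm at most $\mu^3$.*
2. *Four non-root divergences vanish. Each of the other four has norm at most $\mu\nu^2$ and $\operatorname{rk}$ at most $\lambda$.*
3. *The output $\widehat D$ satisfies $\tau[\widehat D=1]\ge\frac16\tau[|D|=1]$.*

*Proof.* Put $\mu_a=\sum_b\|Y_{ab}\|^{1/3}$, and discard the nodes with $\mu_a=0$. Let $k$ nodes remain. Put $\pi_a=\mu_a/\mu$ and $|\xi\rangle=\sum_a\sqrt{\pi_a}|a\rangle$.

On $\mathbb C^k\otimes\mathbb C^2$, let $U$ act as $i\sigma_z$ on $\xi\otimes\mathbb C^2$ and as the identity on its orthogonal complement. For $s\in\mathbb Z_4$ define

$$
f_a^s=U^s(|a\rangle\langle a|\otimes I)U^{-s},\qquad
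e_a^s=\frac{(-1)^s}{4\pi_a}U^s(|a\rangle\langle a|\otimes\sigma_x)U^{-s}.
$$

Summing over $s$ retains only the blocks between the eigenvalues $i$ and $-i$ of $U$. Therefore

$$
\sum_se_a^s=Z:=|\xi\rangle\langle\xi|\otimes\sigma_x\qquad\text{for every }a. \tag{6}
$$

Take a root, four row nodes $s$ and four column nodes $s'$, with respective contexts

$$
\Pi_0\otimes I\otimes I,\qquad
\sum_a\Pi_a\otimes f_a^s\otimes I,\qquad
\sum_b\Pi_b\otimes I\otimes f_b^{s'}.
$$

Row $s$ sends $\sum_{a,b}R_{ab}\otimes e_a^s\otimes e_b^{s'}$ to column $s'$. The reverse observable is $-\sum_{a,b}S_{ab}\otimes e_a^s\otimes e_b^{s'}$. The root sends $D\otimes e_0^s\otimes Z$ to row $s$, and the reverse observable is its negative. The required agreements hold block by block.

By (5) and (6), the column divergences vanish, the output is $D\otimes Z\otimes Z$, and the divergence at row $s$ is

$$
\sum_{a\ne0}\partial_a\otimes e_a^s\otimes Z.
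$$

This last observable has $\operatorname{rk}$ equal to $\lambda/K$, where $K=k^2$.

Now replace each context $\Pi$ by $\Pi^{\otimes K}$, and each observable $Y$ on it by

$$
\widehat Y=\sum_{j=1}^K\Pi^{\otimes(j-1)}\otimes Y\otimes\Pi^{\otimes(K-j)}.
$$

This operation is linear and preserves agreement, so it gives a network. The distribution of $\widehat Y$ is that of a sum of $K$ independent copies of $Y$. The union bound gives the rank estimate in (2). Considering the case of exactly one nonzero summand gives

$$
\tau[\widehat D=1]\ge K\cdot\frac{\tau[|D|=1]}{2K}\Big(1-\frac1K\Big)^{K-1}\ge\frac16\tau[|D|=1].
$$

It remains to bound the norms. Before taking copies, each observable in question has the form $Y=\sum_jB_j\otimes J_j$. The $J_j$ are traceless self-adjoint partial isometries, with orthogonal supports of normalised rank $1/K$. Thus $Y$ has mean zero, and

$$
\|\widehat Y\|^4\le K\tau(Y^4)+3\big(K\tau(Y^2)\big)^2\le4\Big(\sum_j\|B_j\|^2\Big)^2. \tag{7}
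$$

We have $\|\partial_a\|\le\mu_a^3$ and $\|R_{ab}\|\le\min(\mu_a,\mu_b)^3$. Hence

$$
\sum_{a,b}\frac{\|R_{ab}\|^2}{\pi_a^2\pi_b^2}\le\mu^4\sum_{a,b}\mu_a\mu_b=\mu^6,
\qquad \frac{\|D\|^2}{\pi_0^2}\le\mu^6,
$$

and

$$
\sum_{a\ne0}\frac{\|\partial_a\|^2}{\pi_a^2}\le\mu^2\sum_{a\ne0}\|\partial_a\|^{4/3}\le\mu^2\nu^4.
$$

Each $B_j$ carries at least one further factor $1/4$. Substitution in (7) proves the remaining estimates. ∎

**Proposition 4.6.** *There is an absolute constant $M$ with the following property. Suppose that (3) holds and that the frame algebra of $G_0$ is zero. Then for every $\delta>0$ there is a network on nine nodes with*

$$
\|Y_{ab}\|\le M\ \text{ for all }a\neq b,\qquad \tau[D=1]\ge\tfrac1{36},\qquad\lambda\le\delta. \tag{8}
$$

*Proof.* Proposition 3.2 and Lemma 4.3 give a network $\mathcal I$ whose output is its root context and whose leak is at most $\delta/16$. Its mass $\mu_{\mathcal I}$ is finite but otherwise uncontrolled.

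Lemmas 3.3 and 4.3 give a fixed network $\mathcal Z$ with $\pm1$-valued output and residue at most $8\cdot2^{-4}=1/2$. Denote its mass by $\mu_*$. By Lemma 4.4, its $j$-fold composition has $\pm1$-valued output, mass at most $2\mu_*$ and residue at most $2^{-j}$.

Compress this composition to obtain $\mathcal Z_j$. The network $\mathcal Z_j$ has mass at most $72\cdot2\mu_*$, leak at most $4$, and $\tau[D=1]\ge1/6$. Its residue $\nu_j$ tends to zero as $j\to\infty$.

Choose $j$ with $\nu_j\mu_{\mathcal I}\le\mu_*$. Then $\mathcal Z_j\circ\mathcal I$ has mass at most $145\mu_*$, leak at most $\delta/4$, and $\tau[D=1]\ge1/6$. A second compression gives (8), with $M=(145\mu_*)^3$. ∎

## 5 The quantum Shannon capacity is undecidable

**Theorem 5.1.** *There are an integer $t$ and an algorithm that, given a Turing machine and an integer $N_0\ge1$, outputs a graph $G$ with the following properties.*

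1. *For every $N\le N_0$, we have $\alpha(G^N)=\alpha_q(G^N)=\alpha_{qc}(G^N)=t^N$.*
2. *If the machine does not halt, these equalities hold for every $N$.*
3. *If the machine halts, then $\Theta_q(G)>t$.*

**Corollary 5.2.** *For this $t$, deciding whether $\Theta_q(G)>t$ is RE-complete. So is deciding whether $C_{0,\mathrm{PME}}(\Phi)>\log t$, for a classical or classical-to-quantum channel with rational entries. Deciding whether $\Theta_{qc}(G)>t$ is RE-hard.*

*Proof.* Hardness follows from Theorem 5.1 and Section 2.1. For membership in RE, enumerate blocklengths $N$ and dimensions $n$. For each pair, the existence of a code with $t^N+1$ messages is a decidable question about real polynomial equations. ∎

We first show that one finite graph can enforce a pigeonhole inequality of fixed size, up to any prescribed error.

**Lemma 5.3.** *For every $h\ge1$ and $\varepsilon>0$, there is an idempotent graph $H$ of some dimension $d$, with $\alpha(H)\ge d$ and the following property.*

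*Suppose that $\alpha_p(\Gamma^m\boxtimes H)\le t_\Gamma^md$ for all $m$. Let $x_{ij},z_i,z'_j,v$ be events over $\Gamma$, where $i\in[h+1]$ and $j\in[h]$. Assume that each row $\{x_{ij}\}_j\cup\{z_i\}$ and each column $\{x_{ij}\}_i\cup\{z'_j\}$ is pairwise exclusive. Assume also that $v$ is exclusive with every $z_i$ and $z'_j$. Then*

$$
\tau(v)\le\varepsilon+\sum_{\text{rows and columns}}(1-\text{total weight}).
$$

*Proof.* Let $e_i,f_j$ be a basis of $\mathbb Q^{2h+1}$, with dual basis $e_i^*,f_j^*$. Consider the following items.

| Event | Vector | Covector | Level |
|---|---|---|---|
| $x_{ij}$ | $e_i+f_j$ | $f_j^*$ | $-1$ |
| $z_i$ | $e_i$ | $e_i^*$ | $0$ |
| $z'_j$ | $f_j$ | $f_j^*$ | $0$ |
| $v$ | $\sum_ie_i+\sum_jf_j$ | $\sum_ie_i^*-\sum_jf_j^*$ | $0$ |
| $x_{ij}$ | $e_i$ | $e_i^*-f_j^*$ | $1$ |

Each covector takes the value $1$ on its own vector, so each item defines a rank-one idempotent.

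For distinct items $A,B$ with $\operatorname{level}(A)\ge\operatorname{level}(B)$, either their events are exclusive or the covector of $A$ annihilates the vector of $B$. For pairs involving $v$, and for the two items of one $x_{ij}$, this follows from the table and the hypothesis on $v$. Any other pair either shares a row or column, or has disjoint coordinate supports.

Choose $m$ with $(2h+1)\big((2m+1)^{1/m}-1\big)\le\varepsilon$. Let $H$ consist of all $m$-fold tensor products of these idempotents. It has dimension $d=(2h+1)^m$ and contains the $d$ diagonal matrix units.

Take two distinct $m$-tuples of items with equal total level. In some coordinate they differ and the first has at least the level of the second. The same holds with the tuples exchanged. Hence either their product events are exclusive, or their product idempotents annihilate each other on both sides.

Placing each product event at its vertex of $H$, the tuples of a fixed total level therefore form a packing of $\Gamma^m\boxtimes H$. Their weights sum to at most $d$. There are $2m+1$ total levels, so the total weight $w$ of the original items satisfies $w^m\le(2m+1)d$. Thus $w\le2h+1+\varepsilon$. Finally, $w$ equals $\tau(v)$ plus the weights of all rows and columns. ∎

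We now fix the remaining constants. With $M$ from Proposition 4.6, choose a positive integer $r$ so large that

$$
\ell=500r,\qquad\delta=72M^4/r^4\qquad\text{satisfy}\qquad3(\ell+1)^2\delta\le\tfrac1{72}. \tag{9}
$$

Put $\rho=1/(200\ell(\ell+1))$. Let $H_2$ be the graph of Lemma 5.3 for $h=\ell(\ell+2)$ and $\varepsilon=\rho/100$, and let $d$ be its dimension. None of these choices depends on $G_0$.

**Proposition 5.4.** *Suppose that every product $\Gamma$ of copies of $G_0$ and $H_1$ satisfies (3) and $\alpha_p(\Gamma\boxtimes H_2)\le t_\Gamma d$. Then no network on nine nodes satisfies (8) with the value of $\delta$ in (9).*

*Proof.* Suppose that such a network exists. We construct an array that violates Lemma 5.3.

**Step 1: truncation.** Replace each $Y_{ab}$ by $Y_{ab}[\,|Y_{ab}|\le r\,]$. Agreement is preserved. By Markov's inequality, each of the $72$ changes has $\operatorname{rk}$ at most $M^4/r^4$. The new network therefore satisfies

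$$
\tau[D=1]\ge\tfrac1{36}-\delta,\qquad\lambda\le2\delta.
$$

Add a new root with the same context as the old root, and let it send $D$ to the old root. The output and leak are unchanged, and there are now ten nodes. In the array (5), every entry has operator norm at most $4r$, and every $R_{0b}$ is $0$ or $D/2$.

**Step 2: two agreeing projections.** Add registers $\mathbb C^{10}\otimes\mathbb C^{10}$. On the contexts $\sum_a\Pi_a\otimes|a\rangle\langle a|\otimes I$ and $\sum_b\Pi_b\otimes I\otimes|b\rangle\langle b|$, respectively, define

$$
W=\sum_{a,b}\Big(R_{ab}-\frac{\delta_{a0}}{10}\Pi_a\Big)\otimes|ab\rangle\langle ab|,\qquad
W'=\sum_{a,b}\Big(S_{ab}-\frac{\delta_{a0}}{10}\Pi_b\Big)\otimes|ab\rangle\langle ab|.
$$

These observables agree and have operator norm at most $5r$. Thus

$$
T=\frac1\ell+\frac{100}{\ell(\ell+1)}W
$$

has spectrum in $[0,1]$, as does the observable $T'$ defined from $W'$. Add a qubit, and denote the two enlarged contexts by $\Pi,\Pi'$. Put

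$$
X=\begin{pmatrix}T&\sqrt{T(1-T)}\\ \sqrt{T(1-T)}&1-T\end{pmatrix},
$$

and define $X'$ from $T'$ in the same way. Then $X\le\Pi$ and $X'\le\Pi'$ are agreeing projections.

Let $E$ project onto the uniform vector of $\mathbb C^{10}$. Define constant projections

$$
p=I\otimes I\otimes E\otimes|0\rangle\langle0|,\qquad q=I\otimes E\otimes I\otimes|0\rangle\langle0|.
$$

They commute with each other. Moreover, $p$ commutes with $\Pi$, and $q$ with $\Pi'$. Define events

$$
\begin{aligned}
v&=[D=1]\otimes E\otimes E\otimes|0\rangle\langle0|,\\
\zeta&=[D\ne1]\otimes|0\rangle\langle0|\otimes I\otimes I,\\
y&=\sum_a[\partial_a=\delta_{a0}]\otimes|a\rangle\langle a|\otimes E\otimes|0\rangle\langle0|,\\
y_{\rm bad}&=\sum_{a\ne0}[\partial_a\ne0]\otimes|a\rangle\langle a|\otimes E\otimes|0\rangle\langle0|.
\end{aligned}
$$

We have $p\Pi=y+p\zeta+y_{\rm bad}$ and $\zeta\perp v$. Since $v\le pq$, any event annihilated by $p$ or by $q$ is exclusive with $v$. The form of the entries $R_{0b}$ shows that $\zeta$ commutes with $X$. Finally, (5) gives

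$$
pXy=\frac1\ell\,y,\qquad qX'q=\frac1{\ell+1}\,q\Pi'. \tag{10}
$$

It follows that $x=\ell XyX$ and $x'=(\ell+1)X'qX'$ are subprojections of $X$ and $X'$. Also $(X'-x')q=0$.

Let $x_{\rm bad}$ be the range projection of $Xy_{\rm bad}$. Its weight is at most that of $y_{\rm bad}$. By (10) we have $yXy_{\rm bad}=0$, so $x$, $x_{\rm bad}$ and $X\zeta$ are orthogonal. The decomposition of $p\Pi$ shows that the remainder of $X$ is annihilated by $p$. Hence

$$
X-x-x_{\rm bad}\perp v,\qquad X'-x'\perp v. \tag{11}
$$

**Step 3: orthogonal conjugates.** In $\mathbb C^\ell$, choose a unit vector $\phi_0$ and a regular simplex of unit vectors $\phi_1,\dots,\phi_\ell$ orthogonal to it. Thus $\sum_{i\ge1}\phi_i=0$, and distinct simplex vectors have inner product $-1/(\ell-1)$. Choose $\phi'_0,\phi'_1,\dots,\phi'_{\ell+1}$ in $\mathbb C^{\ell+1}$ likewise.

Add these two registers. For any function $A$, write

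$$
\bar A=A\otimes|\phi_0\rangle\langle\phi_0|\otimes|\phi'_0\rangle\langle\phi'_0|,
$$

and put $\widetilde\Pi=\Pi\otimes I\otimes I$ and $\widetilde\Pi'=\Pi'\otimes I\otimes I$. Then

$$
\tau(\bar v)=\rho\,\tau[D=1],\qquad\tau(\bar x_{\rm bad})\le\tau(\bar y_{\rm bad})=\rho\lambda. \tag{12}
$$

Choose unitaries $u_i$ with $u_i\phi_0=\phi_i$, and put $U_i=p\otimes I+(I-p)\otimes u_i$. Define $U'_j$ in the same way from $q$ and the second register. Each $U_i$ commutes with each $U'_j$, and all of them fix $\bar v$. Also $U_i$ commutes with $\widetilde\Pi$, and $U'_j$ with $\widetilde\Pi'$.

Suppressing the second register, $U_i\bar xU_i^*=w_iw_i^*$, where (10) gives

$$
w_i=\ell^{-1/2}y\otimes|\phi_0\rangle+\ell^{1/2}(I-p)Xy\otimes|\phi_i\rangle.
$$

For $i\ne i'$,

$$
w_i^*w_{i'}=\Big(\frac1\ell+\Big(1-\frac1\ell\Big)\langle\phi_i,\phi_{i'}\rangle\Big)y=0.
$$

Thus the $U_i\bar xU_i^*$ are orthogonal subprojections of $\widetilde\Pi$. Since $\sum_{i\ge1}\phi_i=0$, their sum is $\bar y$ plus a projection annihilated by $\bar p$.

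The same calculation applies to $x'$, with $q\Pi'$ in place of $y$ and $\ell+1$ in place of $\ell$. We obtain orthogonal decompositions

$$
\widetilde\Pi=\sum_{i=1}^{\ell}U_i\bar xU_i^*+\bar y_{\rm bad}+z,\qquad
\widetilde\Pi'=\sum_{j=1}^{\ell+1}U'_j\bar x'U_j'^*+z'. \tag{13}
$$

Here $z$ is $\overline{p\zeta}$ plus a projection annihilated by $\bar p$, and $z'$ is annihilated by $\bar q$. In particular, $z$ and $z'$ are exclusive with $\bar v$.

**Step 4: the array.** Let $a_{ij},b_{ij},c_{ij}$ be the conjugates by $U_iU'_j$ of $\bar x$, $\bar x'$ and $\widetilde\Pi'-\bar X'$, respectively.

Each family below is pairwise exclusive. It can be extended by one event exclusive with $\bar v$, so that its total weight falls short of one by at most the stated amount. This follows by conjugating the indicated decompositions and using (12).

| Family | Number | Role | Shortfall | Source |
|---|---|---|---|---|
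| $\{a_{ij}\}_i$ | $\ell+1$ | row | $\rho\lambda$ | (13) |
| $\{b_{ij},c_{ij}\}$ | $\ell(\ell+1)$ | row | $0$ | (11) |
| $\{a_{ij},c_{ij}\}$ | $\ell(\ell+1)$ | column | $\rho\lambda$ | (4) for $\bar X\sim\bar X'$, and (11) |
| $\{b_{ij}\}_j$ | $\ell$ | column | $0$ | (13) |

There are $h+1$ rows and $h$ columns. Each listed event lies in exactly one row and one column, and no two occupy the same cell. Fill the other cells with zero. Lemma 5.3 gives

$$
\rho\Big(\frac1{36}-\delta\Big)\le\frac{\rho}{100}+2(\ell+1)^2\rho\delta.
$$

By (9), this implies $\frac1{36}\le\frac1{100}+\frac1{72}$, which is false. ∎

*Proof of Theorem 5.1.* Put $t=16d$. Choose $L\ge2$ so that

$$
\Big(\frac{t}{1-1/L}\Big)^N<t^N+1\qquad\text{for all }N\le N_0.
$$

Compute $G_0$ by Proposition 3.1, and output

$$
G=G_0\boxtimes H_1\boxtimes H_2.
$$

The three factors have independent sets of sizes $4,4,d$, so $\alpha(G^N)\ge t^N$.

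The graph $G$ always has a $t/(1-1/L)$-representation. Lemma 2.2 and integrality give (1). If the machine does not halt, then $G$ has a $t$-representation, which gives (2).

Suppose that the machine halts and that $\Theta_q(G)\le t$. By Lemma 2.3, $\alpha_p(G^N)\le t^N$ for every $N$. Any product of copies of $G_0,H_1,H_2$ can be completed to a power of $G$, and a packing extends by taking the independent sets above in the added factors. Hence the hypotheses of Proposition 5.4 hold, including (3).

The frame algebra of $G_0$ is zero, so Proposition 4.6 supplies a network satisfying (8). This contradicts Proposition 5.4 and proves (3). ∎
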